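# Oracle Estimation in Generalized Additive Models with Rough Components

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth component of a generalized additive model has the oracle property if it can be estimated as accurately as if the other components were known. We ask how smooth those other components must be. The response follows a known one-parameter exponential family with a known analytic link, defined on the whole line if the response takes finitely many values. The design density is positive and Lipschitz.

Near any model in which the target and at least two further components are non-constant, every positive Hölder exponent is enough, with exactly one exception: a binary response with the probit link. There, exponents below $1/6$ rule out the uniform rate $n^{-2/5}$ for a twice differentiable target. With only one further non-constant component, the exceptions form an explicit class of binary models. This class also contains the complementary log-log link, but not the logit.

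For the logit link we show that continuity alone is enough, provided that neither the target nor the rest of the predictor is constant and the density of the $q$ covariates has $\lceil q/2\rceil$ bounded derivatives.

Keywords: backfitting, Bhattacharyya scores, cumulants, generalized additive models, local likelihood, logit, oracle property, probit.

## 1 Introduction

The generalized additive model of Hastie and Tibshirani (1990) is

$$E(Y|X=x)=\mu\{\eta(x)\},\qquad \eta(x)=\gamma_1(x_1)+\gamma_2(x_2)+\ldots+\gamma_q(x_q), \tag{1}$$

with a known inverse link $\mu$. Its theoretical appeal is that each component poses only a one-dimensional estimation problem (Stone, 1986).

Kauermann and Opsomer (2000) study this principle for a general exponential family and a general link. Their Theorem 2.1 compares a local likelihood estimator with the *oracle estimator*, which is given all components but one. The comparison leaves a remainder that is quadratic in the errors of the other components and comes from the nonlinearity of the model. If these components have Hölder exponent $\beta$, their squared error is of order $n^{-2\beta/(2\beta+1)}$. An argument that discards the remainder therefore needs $\beta>1/3$ when the oracle rate is $n^{-2/5}$. This raises the question whether some restriction of this kind is unavoidable, and whether the answer depends on the family and the link.

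Oracle results for nonlinear links were obtained by Linton (2000), Horowitz and Mammen (2004), Yu, Park and Mammen (2008) and Liu, Yang and Härdle (2013). All of them take every component to be at least Lipschitz. For the identity link the quadratic remainder is absent, and Wahl (2014) and van de Geer and Muro (2014) allow the other components to be rougher than the target. Wahl also shows that regularity of the design can replace regularity of those components.

We answer the question for analytic links and positive Lipschitz design densities, in a neighborhood of a model whose first component is smooth and non-constant. For responses with finitely many values we assume that $\mu$ is defined on the whole line. Let $d$ be the number of non-constant functions among $\gamma_2,\ldots,\gamma_q$.

- If $d\ge2$, the oracle property can be achieved for every $\beta>0$ if and only if the model is not a binary probit model.
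- If $d=1$, the only further exceptions are the binary models whose link solves $e^{\lambda\eta}\mu'=P(\partial)\mu'$ for a polynomial $P$ and a real $\lambda\neq0$.
- In the logistic model with $d\geq 1$, continuity of $\gamma_2+\ldots+\gamma_q$ is enough, and this part need not be additive. For $q>2$ this result requires a design density with $\lceil q/2\rceil$ bounded derivatives.

The logit and probit links are often treated as interchangeable, yet here they lie at opposite extremes.

Our main estimator fits the distribution of each rough component within short intervals, by treating its cumulants as additional additive predictors. The estimating functions are the scores of Bhattacharyya (1946). Waterman and Lindsay (1996) and Bonhomme, Jochmans and Weidner (2024, 2026) use these scores to remove nuisance effects to high order; see also Chesher (1991) and Mackey, Syrgkanis and Zadik (2018). The construction of Bonhomme et al. (2024) inverts the covariance matrix of the scores, which has rank one for a binary observation. Our central step is to determine when the additive structure makes up for this loss of rank.

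We also borrow the device of undersmoothing and then smoothing again from Horowitz, Klemelä and Mammen (2006). It is classical that normal heterogeneity rescales a probit predictor (Zeger, Liang and Albert, 1988). Jin, Mackey and Syrgkanis (2025) find a different Gaussian exception, also through cumulants, for the treatment noise in a partially linear model.

Section 2 defines the estimator and settles the invertibility of its normal equations. Section 3 gives its asymptotic properties and the converse. Section 4 treats continuous components in the logistic model, and Section 5 lists the standard links. The proofs are in the Appendix.

## 2 Cumulant Scoring Estimation

### 2.1 The Oracle Estimator

We observe $n$ independent copies of $(X,Y)$, where $X\in[0,1]^q$ and $q\ge2$ is fixed. Write $z=(x_2,\ldots,x_q)$ and $g(z)=\sum_{r\ge2}\gamma_r(x_r)$. The intercept is absorbed in $g$, and $\gamma_1$ is identified by $\int_0^1\gamma_1=0$. The aim is to estimate $\gamma_1(x_0)$ at a fixed $x_0\in(0,1)$. Fix $L\ge1$ and an integer $s\ge2$, and let $\partial=d/d\eta$.

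- **A1** *Given $X=x$, the response has density $f\{y|\eta(x)\}$ with respect to a measure $\nu$ with at least two support points, where $f(y|\eta)\propto e^{y\theta(\eta)}$. The function $\theta$ is real analytic on an open interval $H$, has $\theta'>0$, and takes values in the interior of the natural parameter space. If $\nu$ has finite support, then $H=\mathbb R$.*
- **A2** *The design density $f_x$ has Lipschitz constant $L$, and $1/L\le f_x\le L$.*
- **A3** *The kernel $K$ is Lipschitz, vanishes outside $[-1,1]$, integrates to one and has vanishing moments of orders $1,\ldots,s-1$. The bandwidth satisfies $h\asymp n^{-1/(2s+1)}$.*

The response is called binary if $\nu$ has two support points, which we then code as 0 and 1.

Let $l_\eta=\partial\log f(Y|\eta)$ be the score and $v(\eta)$ its variance. Put $K_h(t)=h^{-1}K\{(t-x_0)/h\}$ and $\mathcal I(t)=\int v\{\eta(t,z)\}f_x(t,z)\,dz$. Our benchmark is

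$$\widehat\gamma_{1|-1}(x_0)=\int K_h\gamma_1+\frac1{n\,\mathcal I(x_0)}\sum_{i=1}^nK_h(X_{1i})\,l_{\eta,i}, \tag{2}$$

with the scores evaluated at the true predictor. When $K$ is the equivalent kernel of a local polynomial fit of odd degree $s-1$, this is the leading part of the oracle local likelihood estimator; compare equation (13) of Kauermann and Opsomer (2000). Its error is $O_p(r_n)$, where

$$r_n=n^{-s/(2s+1)}.$$

An estimator has the *oracle property* on a class of predictors if it differs from (2) by $o_p(r_n)$, uniformly over the class and over the admissible design densities.

Fix a compact interval $H_0\subset H$. For $0<\beta\le1$, let $\Theta_\beta$ consist of the additive predictors with values in $H_0$ such that $\gamma_1$ and its first $s$ derivatives are bounded by $L$, and

$$|\gamma_r|\le L,\qquad|\gamma_r(t)-\gamma_r(t')|\le L|t-t'|^\beta\qquad(r\ge2).$$

We work in the neighborhoods $\Theta_\beta(\eta^0,\varrho)=\{\eta\in\Theta_\beta:\|\eta-\eta^0\|_\infty\le\varrho\}$ of a reference model. The radius $\varrho$ does not shrink with $n$.

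- **A4** *For some $\beta_0\in(0,1]$, the predictor $\eta^0=\gamma_1^0+g^0$ satisfies the conditions of $\Theta_{\beta_0}$ with a constant smaller than $L$. Its range lies in the interior of $H_0$, and $\gamma_1^0$ is not constant.*

From now on, $d$ is the number of non-constant functions among $\gamma_2^0,\ldots,\gamma_q^0$.

### 2.2 Cumulant Scoring for Generalized Additive Models

For an integer $J$, define the Bhattacharyya scores and their covariance matrix by

$$B_j(y,\eta)=\frac{\partial^jf(y|\eta)}{f(y|\eta)},\qquad B=(B_1,\ldots,B_J)^T,\qquad G(\eta)=E_\eta\{B(Y,\eta)B(Y,\eta)^T\}.$$

If $\tilde\eta$ is a preliminary fit and $\Delta=\eta-\tilde\eta$, Taylor expansion in $\eta$ gives

$$E_\eta B(Y,\tilde\eta)=G(\tilde\eta)\,(\Delta,\Delta^2/2!,\ldots,\Delta^J/J!)^T+O(|\Delta|^{J+1}). \tag{3}$$

Averaging (3) over a small cube produces the moments of $\Delta$ in that cube. These moments are not additive functions of $x$. The cumulants are, because the covariates are nearly independent within the cube.

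Accordingly, define the polynomial map $\Psi:\mathbb R^J\to\mathbb R^J$ by

$$\exp\Big(\sum_{j\le J}\vartheta_jt^j\Big)=1+\sum_{j\le J}\Psi_j(\vartheta)t^j+O(t^{J+1}).$$

It sends cumulants to moments, each divided by $j!$, and $\Psi(\vartheta)=\vartheta+O(|\vartheta|^2)$. With $e_1=(1,0,\ldots,0)^T$, let $\mathcal H$ be the space of square integrable $\mathbb R^J$-valued functions

$$\vartheta(x)=\xi_1(x_1)+\ldots+\xi_q(x_q),\qquad\xi_1(x_1)\text{ a multiple of }e_1 .$$

The restriction on $\xi_1$ expresses that the smooth component has negligible higher cumulants.

Divide each axis into $k$ equal *bins*, and call products of bins *cells*. Let $\mathcal H_k$ be the subspace of $\mathcal H$ of functions that are constant on cells. Throughout,

$$k\asymp n^a\ \text{ is a power of two},\qquad \frac s{2s+1}<a<\frac12 .$$

The first $n_0=\lceil n/\log n\rceil$ observations are reserved for preliminary fits, and $P_n$ denotes the average over the others. The *cumulant scoring estimator* is computed as follows.

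1. Take a power of two $k_0\asymp n^{1/(4q)}$. Average the reserved responses over cubes of side $1/k_0$, truncate the averages to $\mu(H_0)$ and apply $\mu^{-1}$. If $u$ is the resulting function, set $\tilde\eta=\sum_r\int u\,dx_{-r}-(q-1)\int u\,dx$.

2. Evaluate $B$ and $G$ at $\tilde\eta(X)$. For vector-valued data $\zeta$, let $\mathcal S\zeta\in\mathcal H_k$ solve the backfitting normal equations
$$P_n[\phi^T(\zeta-G\,\mathcal S\zeta)]=0\quad\text{for all }\phi\in\mathcal H_k. \tag{4}$$

3. Starting from $\vartheta=0$, iterate the map
$$T(\vartheta)=\vartheta+\mathcal S\{B-G\Psi(\vartheta)\} \tag{5}$$
to its limit $\widehat\vartheta$.

4. Set $\widehat\gamma_1(x_0)=\int\{K_h(x_1)-1\}\{\tilde\eta(x)+e_1^T\widehat\vartheta(x)\}\,dx$.

If a step is undefined, the estimator is set to zero. For $J=1$, Steps 2 and 3 reduce to one local scoring step with bin smoothers.

Everything depends on whether (4) is well posed. We call the model *masked* at $\eta^0$ if the response is binary and one of the following holds.

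- **M1** $\mu'$ is proportional to a normal density. This is the probit link, up to affine changes of scale.
- **M2** $d\le1$, and $e^{\lambda\eta}\mu'=P(\partial)\mu'$ for a real polynomial $P$ and a real $\lambda\ne0$.
- **M3** $d=0$.

We call the model *regular* at $\eta^0$ if $\nu$ has infinite support, or if $d\ge1$ and the model is not masked.

**Theorem 2.1** *Under A1 and A4, let the model be regular at $\eta^0$. Then for every $J$ there is a $c>0$ such that*

$$\int\vartheta^TG(\eta^0)\,\vartheta\,dx\ \ge\ c\int|\vartheta|^2dx\qquad\text{for all }\vartheta\in\mathcal H. \tag{6}$$

Remarks:

1. For a binary response, $G$ has rank one at every $x$. The missing information comes from the variation of $\gamma_1(x_1)$, which exposes the same rough function at a continuum of positions along the link.

2. Inequality (6) plays the part that invertibility of the backfitting matrix $\boldsymbol M$ plays in Kauermann and Opsomer (2000).

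## 3 Asymptotic Properties

**Theorem 3.1** *Under A1–A4, let the model be regular at $\eta^0$. Let $0<\beta\le\beta_0$ and fix $J\ge4q/\beta$. Then there is a $\varrho>0$ such that the following holds uniformly on $\Theta_\beta(\eta^0,\varrho)$. With probability tending to one, (4) has a unique solution and the iteration (5) converges geometrically. Moreover, for every fixed $x_0\in(0,1)$,*

$$\widehat\gamma_1(x_0)=\widehat\gamma_{1|-1}(x_0)+o_p(r_n).$$

Remarks:

1. By Lyapunov's theorem applied to (2),
$$\Big\{\frac{nh\,\mathcal I(x_0)}{\int K^2}\Big\}^{1/2}\Big\{\widehat\gamma_1(x_0)-\int K_h\gamma_1\Big\}\ \overset{\mathcal L}{\longrightarrow}\ \mathcal N(0,1).$$
The asymptotic bias and variance are both those of the oracle.

2. The estimator uses neither $\eta^0$ nor $f_x$. It depends on $\beta$ only through the lower bound on $J$. The smoothness required of the design does not grow with $q$.

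3. For non-binary responses the estimator uses the whole distribution in A1, so a correct mean function alone would not justify it.

For the converse we attach a function $\tau$ and an order $\kappa$ to each kind of masking:

$$\text{M1: }\tau(u)=u,\ \kappa=2;\qquad\text{M2: }\tau(u)=e^{\lambda u},\ \kappa=1+\deg P;\qquad\text{M3: }\tau(u)=\frac{\mu''}{\mu'}(u+g^0),\ \kappa=2 .$$

In each case $\tau$ is analytic and non-constant; for M3 this is because $\mu'$ is integrable. Hence the points $x_0$ with

$$\tau\{\gamma_1^0(x_0)\}\ne\int_0^1\tau\{\gamma_1^0(t)\}\,dt \tag{7}$$

form a non-empty open set. For the probit link, (7) says that $\gamma_1^0(x_0)\ne0$.

**Theorem 3.2** *Under A1, A2 and A4, let the model be masked at $\eta^0$ and let $x_0$ satisfy (7). For all $0<\beta\le\beta_0$ and $\varrho>0$ there is a $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\eta\in\Theta_\beta(\eta^0,\varrho)}\Pr{}_\eta\Big\{|T_n-\gamma_1(x_0)|\ge c\,n^{-2\kappa\beta/(1+4\beta)}\Big\}\ge\frac14 .$$

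*The infimum is over all estimators, including those that know $f_x$ and $\eta^0$.*

For $\kappa=2$ the bound is of larger order than $r_n$ when $\beta<s/(4s+4)$. The exponent $4\beta/(1+4\beta)$ is familiar from integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2008). What Theorem 3.2 adds is that the obstruction is present in every neighborhood of every masked model.

Together the two theorems give the classification.

**Corollary 3.1** *Assume A1–A4. If $\nu$ has finite support with at least three points, assume also that $d\ge1$. Then the following are equivalent.*

*(a) The model is not masked at $\eta^0$.*

*(b) For all $\beta\in(0,\beta_0]$ and $x_0\in(0,1)$, some estimator has the oracle property on some $\Theta_\beta(\eta^0,\varrho)$ with $\varrho>0$.*

*(c) For all such $\beta$ and $x_0$, some estimator has error $O_p(r_n)$ uniformly on some $\Theta_\beta(\eta^0,\varrho)$ with $\varrho>0$.*

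*In particular, if $d\ge2$, these statements fail exactly when the response is binary and M1 holds.*

## 4 The Logistic Model with Continuous Components

Now let $Y$ be binary with $\mu(\eta)=1/(1+e^{-\eta})$. Let $\omega$ be any non-decreasing function with $\omega(0+)=0$. The class $\mathcal C_\omega$ consists of the predictors $\gamma_1(x_1)+g(z)$ such that $\gamma_1$ is as in $\Theta_\beta$ and

$$|g|\le L,\qquad|g(z)-g(z')|\le\omega(|z-z'|),\qquad\max\gamma_1-\min\gamma_1\ge\frac1L,\qquad\max g-\min g\ge\frac1L .$$

The function $g$ need not be additive. We use the following version of A2, which coincides with A2 when $q=2$.

- **A2'** *A2 holds, and the partial derivatives of $f_x$ of order less than $\lceil q/2\rceil$ are bounded by $L$ and have Lipschitz constant $L$.*

Divide $[0,1]^{q-1}$ into cubes $A$ of side $1/\lceil\log n\rceil$, and put

$$F_A(u)=\frac1{|A|}\int_A\mu\{u+g(z)\}\,dz,\qquad m_A(t)=F_A\{\gamma_1(t)\}.$$

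Each $F_A^{-1}$ turns out to be the logit plus a rapidly converging power series. We estimate these series by requiring all cubes to return the same function $\gamma_1$.

1. Consider the reserved observations with $|X_1-x_0|\le1/\log n$. Let $N_A$ be the number with $Z\in A$, and let $\tilde p_A$ be their mean response. Choose weights $\lambda_A\propto N_A\tilde p_A(1-\tilde p_A)$ that sum to one.

2. Split the other observations into two halves. For each observation, let $\widehat\iota$ be the estimate of $1/f_x$ from Lemma A.1, computed on the opposite half. With $I(t)$ the bin containing $t$, set
$$\widehat m_A(t)=\tilde p_A+\frac k{|A|}P_n\big[1\{X_1\in I(t),Z\in A\}\,\widehat\iota(X)\,(Y-\tilde p_A)\big].$$
Let $\check m_A$ be its truncation to $[\mu(-3L),\mu(3L)]$.

3. Define $\|u\|_*^2=\int_0^1(\int_0^tu)^2dt$. Put $\widehat\gamma_A=\operatorname{logit}\check m_A+\widehat P_A(\check m_A)$. The polynomials $\widehat P_A$ have degree at most $J=\lceil c_0\log n\rceil$, have coefficients in $[-L-1,L+1]$, and are chosen to minimize $\sum_{A,A'}\|\widehat\gamma_A-\widehat\gamma_{A'}\|_*^2$.

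4. Set $\check\gamma_1(x_0)=\sum_A\lambda_A\int_0^1(K_h-1)\,\widehat\gamma_A$.

**Theorem 4.1** *In the logistic model, assume A2' and A3. There is a $c_0>0$, depending only on $L$, $s$ and $a$, such that $\check\gamma_1(x_0)$ has the oracle property on $\mathcal C_\omega$ for every $\omega$.*

Remarks:

1. The estimator does not depend on $\omega$. Every continuous non-constant $g$ is covered for some $L$ and $\omega$, however slowly $g$ itself can be estimated.

2. By Theorem 3.2, no such estimator exists for the probit link. None exists for the logit link either if the lower bound on $\max g-\min g$ is removed.

## 5 Examples

Table 1 applies Corollary 3.1 to the usual models, with any dispersion parameter taken as known.

| Response and link | $d=0$ | $d=1$ | $d\ge2$ |
|---|---|---|---|
| Normal, Poisson, gamma or negative binomial, any link satisfying A1 | yes | yes | yes |
| Binomial with at least two trials, any link satisfying A1 | not treated | yes | yes |
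| Binary, logit or cauchit | no | yes | yes |
| Binary, complementary log-log or log-log | no | no | yes |
| Binary, probit | no | no | no |

Table 1: Whether the oracle property can be achieved near $\eta^0$ for every $\beta\in(0,\beta_0]$.

Every solution of the equation in M2 extends to an entire function. The logistic and Cauchy densities have poles, so these links do not satisfy M2. The complementary log-log link satisfies $e^\eta\mu'=\mu'-\mu''$, and the log-log link satisfies $e^{-\eta}\mu'=\mu'+\mu''$. Every "no" in the table thus has $\kappa=2$, and for $s=2$ the rate $n^{-2/5}$ is then out of reach whenever $\beta<1/6$.

## 6 Discussion

Unresolved roughness in one component mixes the link function over a small range. This can destroy the oracle property if the mixture can be mistaken for a change in the other components. Theorem 2.1 confines that possibility to a short list of models, and Theorem 3.2 shows that it occurs in each of them.

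The results are asymptotic. The constant in (6) may be very small for large $J$, and we make no claim about performance at moderate sample sizes. We have not treated a constant $\gamma_1^0$, or the case $d=0$ for non-binary responses with finite support. We prove no upper bound in masked models. Whether continuity suffices in every regular model is left open.

## A Proof of Theorems

The letters $c$ and $C$ denote positive constants that may change from line to line. All bounds are uniform over the class under consideration, and $\|\cdot\|_p$ refers to Lebesgue measure. In the representation of $\vartheta\in\mathcal H$ we take $\int\xi_r=0$ for $r<q$, so that $\|\vartheta\|_2^2=\sum_r\|\xi_r\|_2^2$.

**Proof of Theorem 2.1:**

The score $B_j(\cdot,\eta)$ is a polynomial in $y$ of exact degree $j$. If $\nu$ has infinite support, $G(\eta)$ is therefore positive definite, and (6) follows by continuity.

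Let the support be finite, and let $\mathbf f(\eta)$ be the vector of the values $f(y|\eta)$. Each coordinate is bounded, and its derivative $\theta'(y-\mu)f$ changes sign at most once. Hence $\mathbf f'$ and $\mu'$ are integrable over $\mathbb R$.

Write $\widehat u(t)=\int e^{it\eta}u(\eta)\,d\eta$. If $u$ is integrable and $P(\partial)u=0$ with $P\ne0$, then $\widehat u=0$. So $\mu',\mu'',\ldots$ are linearly independent, and by analyticity they are so on every interval. The same then holds for $\mathbf f',\mathbf f'',\ldots$.

*Step 1. If $\eta\,\mathbf f'=P(\partial)\mathbf f'$ for a polynomial $P$, then the response is binary and M1 holds.*

Each coordinate $u$ of $\mathbf f'$ satisfies $-i\widehat u'(t)=P(-it)\widehat u(t)$, first as distributions and hence classically. Thus $\widehat u=\widehat u(0)e^{Q}$, with the same polynomial $Q$ for all coordinates. The coordinates of $\mathbf f'$ are therefore multiples of one function, and $B_2(\cdot,\eta)$ is a multiple of $B_1(\cdot,\eta)$ on the support. In view of their degrees, the support has two points.

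Now $\mu'/\int\mu'$ is a probability density with characteristic function $e^Q$. By the theorem of Marcinkiewicz (1939), a polynomial whose exponential is a characteristic function has degree at most two. This gives M1.

*Step 2. If $e^{\lambda\eta}\mathbf f'=P(\partial)\mathbf f'$ for a complex $\lambda\ne0$ and a complex polynomial $P$, then the response is binary and the equation in M2 holds.*

Clearly $P$ is not constant. Suppose that $\lambda=i\lambda_0$ with $\lambda_0$ real. Then $u=\mu'$ satisfies $\widehat u(t+\lambda_0)=P(-it)\widehat u(t)$. Choose $t$ such that $\widehat u(t)\ne0$ and $t+\lambda_0\mathbb Z$ contains no zero of $P(-i\,\cdot)$. Then $|\widehat u(t+j\lambda_0)|\to\infty$ as $j\to\infty$, which is impossible. Hence $\operatorname{Re}\lambda\ne0$.

Since $\mathbf f'$ is real,
$$P(\partial-\bar\lambda)\bar P(\partial)\mathbf f'=P(\partial-\bar\lambda)(e^{\bar\lambda\eta}\mathbf f')=e^{(\lambda+\bar\lambda)\eta}\mathbf f'.$$
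Taking real parts, we may assume that $\lambda\neq0$ and $P$ are real.

Let $y_-$ and $y_+$ be the extreme support points, and put $u_\pm=\pm\partial f(y_\pm|\eta)>0$. Integrate the equation for $u_\pm$ against $\chi(\eta/R)$, where $\chi$ is a smooth, unimodal cutoff equal to one near zero. Integration by parts and $R\to\infty$ give

$$\int e^{\lambda\eta}u_\pm\Big/\int u_\pm=P(0). \tag{8}$$

On the other hand, direct differentiation yields
$$\partial\log\frac{u_+}{u_-}=\theta'\,(y_+-y_-)\,\frac{E_\eta\{(y_+-Y)(Y-y_-)\}}{(y_+-\mu)(\mu-y_-)} .$$
If there were a third support point, this would be positive. The normalized densities $u_\pm/\int u_\pm$ would then have a strictly monotone ratio, and would give different means to the strictly monotone function $e^{\lambda\eta}$. This contradicts (8).

*Step 3. The left side of (6) vanishes only for $\vartheta=0$.*

Suppose that it vanishes. Write $\vartheta=w(x_1)e_1-\alpha(z)$, where each coordinate $\alpha_j$ is additive. For almost all $x$,

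$$w(x_1)\,\mathbf f'\{\gamma_1^0(x_1)+g^0(z)\}=\sum_j\alpha_j(z)\,\mathbf f^{(j)}\{\gamma_1^0(x_1)+g^0(z)\}. \tag{9}$$

Let $\mathcal Z$ be the set of $z$ for which (9) holds for almost all $x_1$. It has full measure. For $z\in\mathcal Z$ we have $w=\tau_z\circ\gamma_1^0$ almost everywhere, where
$$\tau_z(u)=\sum_j\alpha_j(z)\,\frac{\mu^{(j)}}{\mu'}\{u+g^0(z)\}.$$
The range of $\gamma_1^0$ is a non-degenerate interval. By continuity and analyticity, $\tau_z=\tau$ does not depend on $z$, and (9) extends to

$$\tau\{\eta-g^0(z)\}\,\mathbf f'(\eta)=\sum_j\alpha_j(z)\,\mathbf f^{(j)}(\eta),\qquad\eta\in\mathbb R,\ z\in\mathcal Z. \tag{10}$$

If $\tau$ is constant, linear independence gives $\alpha=\tau e_1$, so that $\vartheta=0$. Suppose that $\tau$ is not constant.

Let $d\ge2$. By (10), the continuous function $z\mapsto\tau\{\eta-g^0(z)\}$ is additive for each $\eta$. Its mixed differences in two non-constant components vanish, so $\tau''=0$. Then (10) gives the hypothesis of Step 1, and the model is masked.

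Let $d=1$. Let $\mathcal T$ be the space of functions $\sigma$ for which $\sigma\mathbf f'$ is a linear combination of $\mathbf f',\ldots,\mathbf f^{(J)}$. It is finite dimensional and hence closed under pointwise limits. By (10), it contains $\tau(\cdot-b)$ for a dense set of $b$ in the range of $g^0$, and thus for all $b$ in this interval. For an interior $b$ it then contains all derivatives of $\tau(\cdot-b)$.

These derivatives span a finite-dimensional, $\partial$-invariant space with a non-constant element. If $\partial$ has a non-zero eigenvalue $\lambda$ on its complexification, Step 2 applies. Otherwise the space consists of polynomials and contains the function $\eta$, so Step 1 applies. Again the model is masked. Both cases contradict regularity.

*Step 4. Conclusion.*

The form in (6) equals $\sum_r\int\xi_r^TG_r\xi_r\,dx_r$ plus cross terms, where $G_r=\int G(\eta^0)\,dx_{-r}$. For $r\ge2$ the continuous matrix $G_r$ is positive definite, because $\gamma_1^0$ runs through an interval and the $\mathbf f^{(j)}$ are linearly independent. Also $e_1^TG_1e_1>0$. So the first sum is at least $c\|\vartheta\|_2^2$. The cross terms are given by integral operators with bounded kernels, which are compact.

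If (6) failed, the form would tend to zero along a weakly convergent sequence of unit vectors. By weak lower semicontinuity and Step 3, the weak limit would be zero. The cross terms would then tend to zero, which is a contradiction. ■

**Proof of Theorem 3.1:**

By Theorem 2.1, A2 and the continuity of $G$, we can choose $\varrho$ such that

$$\mathcal A(\phi,\vartheta)=\int\phi^TG(\eta)\,\vartheta\,f_x\,dx\quad\text{satisfies}\quad\mathcal A(\vartheta,\vartheta)\ge c\|\vartheta\|_2^2 \tag{11}$$

for all $\vartheta\in\mathcal H$ and $\eta\in\Theta_\beta(\eta^0,\varrho)$.

*Step 1. The preliminary fit.*

There are $O(n^{1/4})$ cubes of side $1/k_0$. With probability tending to one, each contains at least $cn^{3/4}/\log n$ reserved observations. By Chebyshev's inequality and a union bound, all cube averages are then within $n^{-1/8}$ of their conditional means, again with probability tending to one. The map $u\mapsto\tilde\eta$ fixes additive functions and is bounded in the supremum norm. Hence
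$$\|\tilde\eta-\eta\|_\infty\le\epsilon:=Cn^{-\beta/(4q)}$$
with probability tending to one. We condition on such a $\tilde\eta$. It is constant on cells, and $\epsilon^{J+1}=O(1/n)$.

Define $\vartheta^*\in\mathcal H_k$ as follows. Its first coordinate is the cell average of $\eta-\tilde\eta$. For $j\ge2$, its $j$th coordinate is $1/j!$ times the $j$th cumulant of $g$ under the uniform distribution on the cell. This is an additive function of $z$, since cumulants of independent variables add. Also $\|\vartheta^*\|_\infty=O(\epsilon)$.

Put $U=B-G\Psi(\vartheta^*)$ and $U^\circ=U-E(U|\text{cell})$. Average (3) over a cell. Replacing $f_x$ and $\gamma_1$ by their cell averages changes the result by $O(1/k)$, so

$$|E(U|\text{cell})|\le C/k. \tag{12}$$

All conditional moments of $U$ are bounded, since $U$ is a polynomial in $Y$ with bounded coefficients.

*Step 2. The normal equations.*

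An orthonormal basis $(\phi_l)$ of $\mathcal H_k$ satisfies $\sum_l|\phi_l(x)|^2\le Ck$. For any bounded matrix function $\Gamma$, it follows that
$$E\sum_{l,l'}\{(P_n-E)\,\phi_l^T\Gamma\phi_{l'}\}^2\le Ck^2/n\to0 .$$
Let $\dot\Psi$ be the Jacobian of $\Psi$ at $\vartheta^*$, which differs from the identity matrix by $O(\epsilon)$. Then both bilinear forms
$$P_n[\phi^TG\vartheta]\qquad\text{and}\qquad\mathcal A_n(\phi,\vartheta)=P_n[\phi^TG\dot\Psi\vartheta]$$
differ from $\mathcal A$ on $\mathcal H_k$ by $o_p(1)\|\phi\|_2\|\vartheta\|_2$.

With probability tending to one, both forms therefore satisfy the bound in (11), and $P_n|\phi|^2\le C\|\phi\|_2^2$ on $\mathcal H_k$. Since $n/k^2$ grows like a power of $n$, Chernoff's inequality also shows that each product of two bins from different axes contains at most $Cn/k^2$ observations. We work on this event. There (4) has a unique solution, and we claim that

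$$\|\mathcal S\zeta\|_\infty\le C\,M(\zeta),\qquad M(\zeta)=\max_{r,\ \text{bins }I}\ k\,\big|P_n[1\{X_r\in I\}\zeta]\big|\le C\max_i|\zeta_i|. \tag{13}$$

Write $\mathcal S\zeta=\sum_r\xi_r$. Taking $\phi=\mathcal S\zeta$ in (4) gives $\|\mathcal S\zeta\|_2\le CM(\zeta)$. Taking $\phi=1\{x_r\in I\}\xi_r(I)$ gives
$$\frac ck|\xi_r(I)|^2\le P_n[\phi^TG\phi]=P_n[\phi^T\zeta]-\sum_{r'\ne r}P_n[\phi^TG\xi_{r'}]\le\frac{|\xi_r(I)|}k\Big\{M(\zeta)+C\sum_{r'\ne r}\|\xi_{r'}\|_1\Big\}.$$
This proves (13).

*Step 3. Convergence and linearization.*

Rosenthal's inequality gives $M(U^\circ)=O_p\{k^{1/p}(k/n)^{1/2}\}$ for every $p\geq2$. Since $a<1/2$, (12) and (13) yield $\|\mathcal SU\|_\infty=O_p(n^{-1/4})$.

For $\vartheta\in\mathcal H_k$ we have $\mathcal S(G\vartheta)=\vartheta$. Hence
$$T(\vartheta)=\mathcal S\big[B-G\{\Psi(\vartheta)-\vartheta\}\big],\qquad T(\vartheta^*)=\vartheta^*+\mathcal SU .$$
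By (13), $T$ has Lipschitz constant $1/2$ in the supremum norm on a ball of small fixed radius about zero. With probability tending to one it maps this ball into itself, because $\vartheta^*$ and $\mathcal SU$ tend to zero. So the iteration converges geometrically, and $D=\widehat\vartheta-\vartheta^*$ satisfies
$$\|D\|_\infty\le2\|\mathcal SU\|_\infty=O_p(n^{-1/4}).$$

Let $D^\circ\in\mathcal H_k$ solve $\mathcal A_n(\phi,D^\circ)=P_n[\phi^TU^\circ]$ for all $\phi\in\mathcal H_k$. Then
$$D=\mathcal S\big[U-G\{\Psi(\widehat\vartheta)-\Psi(\vartheta^*)-D\}\big],\qquad D^\circ=\mathcal S\big[U^\circ-G\{\dot\Psi D^\circ-D^\circ\}\big].$$
Subtracting, and using (12) and (13), we get
$$\|D-D^\circ\|_\infty\le C\big(k^{-1}+\|D\|_\infty^2+\epsilon\|D-D^\circ\|_\infty\big).$$
Thus $\|D-D^\circ\|_\infty=o_p(r_n)$.

Put $\ell(\vartheta)=\int(K_h-1)\,e_1^T\vartheta\,dx$. The function $\tilde\eta+e_1^T\vartheta^*$ is the cell average of $\eta$, and $\int_0^1(K_h-1)=0$ for large $n$. Hence

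$$\widehat\gamma_1(x_0)=\int K_h\gamma_1+\ell(D^\circ)+o_p(r_n). \tag{14}$$

*Step 4. The linear term.*

Let $\phi_n\in\mathcal H_k$ satisfy $\mathcal A_n(\phi_n,\cdot)=\ell$ on $\mathcal H_k$. Then $\ell(D^\circ)=P_n[\phi_n^TU^\circ]$.

Let $\bar K_h$ be the bin average of $K_h$, and put $\phi_0=\bar K_he_1/\mathcal I(x_0)$. Take $\vartheta=w(x_1)e_1+\alpha(z)\in\mathcal H_k$ with $\int w=0$. Then
$$\ell(\vartheta)=\int\bar K_hw,\qquad\mathcal A(\phi_0,\vartheta)=\int\bar K_h\,w\,\frac{\mathcal I}{\mathcal I(x_0)}+O(\|\alpha\|_2).$$
Since $\mathcal I$ is Lipschitz, these differ by $O(\|\vartheta\|_2)$. As $\|\phi_0\|_2=O(h^{-1/2})$, Step 2 gives $|\mathcal A_n(\phi_n-\phi_0,\vartheta)|\le o_p(h^{-1/2})\|\vartheta\|_2$. Therefore $\|\phi_n-\phi_0\|_2=o_p(h^{-1/2})$.

The function $\phi_n$ depends on the observations only through the cells in which they fall. Given these cells, the $U_i^\circ$ are independent and centered, with bounded variances. It follows that
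$$P_n[(\phi_n-\phi_0)^TU^\circ]=o_p\{(nh)^{-1/2}\}=o_p(r_n).$$

Finally, $E\{(e_1^TU^\circ-l_\eta)^2|X\}=O(\epsilon^2)$ and $\|\bar K_h-K_h\|_2^2=O(k^{-2}h^{-3})=o(1/h)$. So the centered variable $\bar K_he_1^TU^\circ-K_hl_\eta$ has variance $o(1/h)$, and
$$\ell(D^\circ)=P_n[K_hl_\eta]/\mathcal I(x_0)+o_p(r_n).$$
Including the $n_0=o(n)$ reserved observations changes this average by $o_p(r_n)$. Together with (14), this proves the theorem. ■

**Proof of Theorem 3.2:**

We compare two priors by the second moment method (Ingster and Suslina, 2003). Put $m=\lceil n^{2/(1+4\beta)}\rceil$ and $\delta=c_1m^{-\beta}$, with $c_1$ small. Then $n^2\delta^4/m\le c_1^4$.

*Step 1. Undetectable perturbations.*

Attach independent uniform points of the circle $\mathbb R/\mathbb Z$ to the integers. Join consecutive points along the shorter arc at constant speed. Let $V(t)$ be twice the distance of this path from $0$. By rotation invariance, $V(t)$ is uniform on $[0,1]$ for every $t$. The paths of $V$ have Lipschitz constant one. Its restrictions to the intervals $[j,j+1]$ with $j$ even are independent, and likewise for $j$ odd.

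Let $\rho_b$ be densities on $[-1,1]$ with $\rho_b\ge1/4$ and a bounded derivative in $b$. Their quantile functions $Q_b(p)$ are Lipschitz in $(b,p)$. For a $\beta$-Hölder function $b(x_2)$, consider the random function

$$\delta\,Q_{b(x_2)}\{V(mx_2)\}. \tag{15}$$

It is bounded by $\delta$, and its $\beta$-Hölder constant is at most $C(c_1+\delta)$.

Add (15) to a bounded non-random predictor and call the result $\eta$. Let $\bar p(x)=E\mu\{\eta(x)\}$, and let $\bar{\mathbb P}$ be the law of one observation with regression function $\bar p$. With $\eta'$ an independent copy of $\eta$, the chi-square divergence of the mixture law of the sample from $\bar{\mathbb P}^n$ is
$$E(1+S)^n-1,\qquad S=\int\frac{\{\mu(\eta)-\bar p\}\{\mu(\eta')-\bar p\}}{\bar p(1-\bar p)}f_x\,dx .$$
Split $S$ according to the interval $[j/m,(j+1)/m]$ that contains $x_2$. The $m$ terms are centered and bounded by $C\delta^2/m$, and terms of equal parity are independent. The Cauchy–Schwarz inequality and Hoeffding's lemma give
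$$E(1+S)^n\le Ee^{nS}\le\exp(Cn^2\delta^4/m)\le\exp(Cc_1^4).$$
For small $c_1$, the mixture is thus within $1/5$ of $\bar{\mathbb P}^n$ in total variation.

It now suffices to find two priors on $\Theta_\beta(\eta^0,\varrho)$, each of this form or a point mass, with two properties. Their functions $\bar p$ differ by $O(n^{-2})$, and their non-random values of $\gamma_1(x_0)$ differ by at least $c\delta^\kappa$. The two mixtures are then within $2/5+O(1/n)\le1/2$ of each other. Under one of them, any estimator misses by $c\delta^\kappa/2$ with probability at least $1/4$.

*Step 2. Case M3.*

The first prior is $\eta^0+\delta\{2V(mx_2)-1\}$. The second is the point mass at
$$\mu^{-1}\Big\{\frac12\int_{-1}^1\mu(\eta^0+\delta w)\,dw\Big\}=\eta^0+\frac{\delta^2}6\,\tau(\gamma_1^0)+O(\delta^4).$$
This is a function of $x_1$ alone, and the expansion also holds for its first $s$ derivatives. The two functions $\bar p$ coincide. After centering the first component, (7) gives the separation. By A4, both priors lie in $\Theta_\beta(\eta^0,\varrho)$ for small $c_1$ and large $n$.

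*Step 3. Cases M1 and M2.*

We write $\eta^0=u+b$ and define a differential operator $\mathcal L$ in the variable $b$.

Under M1, take $b=\gamma_2^0$. We have $\eta\mu'=P(\partial)\mu'$ with $\deg P=1$, and we set $\mathcal L=\{P(\partial_b)-b\}\partial_b$.

Under M2, relabel the covariates so that $g^0$ depends on $x_2$ only. Take $b=g^0$ and set $\mathcal L=e^{-\lambda b}P(\partial_b)\partial_b$.

In both cases $\mathcal L$ has order $\kappa$, annihilates constants, and satisfies
$$\tau(u)\,\mu'(u+b)=\mathcal L\mu(u+b).$$
Let $u_t$ solve $du_t/dt=\tau(u_t)$ with $u_0=u$. Then $\partial_t\mu(u_t+b)=\mathcal L\mu(u_t+b)$. Fix $M$ with $m^{-\beta(M+1)}\le n^{-2}$, and put $t=c_2\delta^\kappa$. Taylor's formula in $t$ gives

$$\frac12\int_{-1}^1\mu(u_t+b+\delta w)\,dw=\Lambda_b\,\mu(u+\cdot)+O(n^{-2}), \tag{16}$$

where
$$\Lambda_b\varphi=\frac12\int_{-1}^1\sum_{i=0}^M\frac{t^i}{i!}(\mathcal L^i\varphi)(b+\delta w)\,dw .$$

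Let $\rho_b$ be the polynomial of degree at most $M$ such that

$$\int_{-1}^1\varphi(b+\delta w)\,\rho_b(w)\,dw=\Lambda_b\varphi \tag{17}$$

for all polynomials $\varphi$ of degree at most $M$. It integrates to one, because $\mathcal L1=0$. Written in the variable $w$, the operator $t\mathcal L$ has coefficients that are $O(c_2)$, together with their derivatives in $w$ and $b$. Hence $\rho_b=1/2+O(c_2)$ and $\partial_b\rho_b=O(c_2)$. For small $c_2$, the family $\rho_b$ is admissible in Step 1.

For $\varphi=\mu(u+\cdot)$, let $R$ be the remainder of its Taylor polynomial of degree $M$ at $b$. On $[b-\delta,b+\delta]$ we have $|R^{(j)}|\le C\delta^{M+1-j}$ for $j\le\kappa M$. So $|t^i\mathcal L^iR|\le C\delta^{M+1}$ for $i\le M$. Thus (17) holds for this $\varphi$ up to $O(n^{-2})$.

The two priors are
$$u+b+\delta Q_b\{V(mx_2)\}\qquad\text{and}\qquad u_t+b+\delta\{2V(mx_2)-1\}.$$
By (16) and (17), their functions $\bar p$ differ by $O(n^{-2})$. The second predictor is additive, since $u_t=e^tu$ under M1 and $u$ depends on $x_1$ alone under M2. By A4, both priors lie in $\Theta_\beta(\eta^0,\varrho)$ for small $c_1$ and large $n$. Their values of $\gamma_1(x_0)$ differ by
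$$t\Big[\tau\{\gamma_1^0(x_0)\}-\int\tau(\gamma_1^0)\Big]+O(t^2),$$
which is of exact order $\delta^\kappa$ by (7). ■

The proof of Theorem 4.1 needs three lemmas. The first uses the standard device of estimating a power series by products of independent estimates.

**Lemma A.1** *Under A2', one can compute from $n/3$ observations a function $\widehat\iota$ such that, for all $\phi\in L^2$,*

$$\sup_x\Big|E\widehat\iota(x)-\frac1{f_x(x)}\Big|=O(n^{-a}),\qquad\sup_x\operatorname{Var}\widehat\iota(x)\to0,\qquad\operatorname{Var}\int\phi\,\widehat\iota\le\frac Cn\|\phi\|_2^2 .$$

**Proof of Lemma A.1:**

Let $M=\lceil\log^2n\rceil$, and take disjoint blocks of $\lfloor n/(5i^2)\rfloor$ observations for $i\le M$. From block $i$, form the orthogonal series density estimate $\widehat f_i$. The basis consists of the piecewise polynomials of degree less than $\lceil q/2\rceil$ on cubes of side $\asymp n^{-2a/q}$. These estimates have a common mean $\bar f=f_x+O(n^{-a})$. They satisfy
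$$\operatorname{Var}\widehat f_i(x)\le Ci^2n^{2a-1},\qquad\operatorname{Var}\int\phi\widehat f_i\le Ci^2\|\phi\|_2^2/n .$$

Put $W_i=1-\widehat f_i/L$ and $\bar W=1-\bar f/L$, and define
$$\widehat\iota=\frac1L\sum_{j=0}^M\prod_{i\le j}W_i .$$
For large $n$ we have $EW_i(x)^2\le\sigma^2$, where $\sigma=1-1/(2L^2)$. Since $E\widehat\iota=(1-\bar W^{M+1})/\bar f$, the first claim follows.

For the other two, write
$$\prod_{i\le j}W_i-\bar W^j=\sum_{i\le j}\Big(\prod_{l<i}W_l\Big)(W_i-\bar W)\,\bar W^{j-i}.$$
By independence, the $i$th term has pointwise standard deviation at most $Ci\sigma^{j-1}n^{a-1/2}$. Its integral against $\phi$ has standard deviation at most $Ci\sigma^{j-1}n^{-1/2}\|\phi\|_2$. Summation over $i\le j\le M$ completes the proof. ■

Let $g_A$ be the value of $g$ at the center of $A$. In the next two lemmas, "large $n$" may depend on $\omega$.

**Lemma A.2** *Let $J=\lceil c_0\log n\rceil$ with $c_0>0$ fixed. For large $n$ there are polynomials $P_A$ of degree at most $J$, with coefficients in $[-L-1,L+1]$, such that*
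$$F_A^{-1}=\operatorname{logit}+P_A+O(1/n)$$
*on $(0,1)$, uniformly in $A$ and on $\mathcal C_\omega$.*

**Proof of Lemma A.2:**

With $p=\mu(u+g_A)$ and $b(z)=e^{g(z)-g_A}-1$, we have
$$F_A(u)=\Phi_A(p):=p+p(1-p)R_A(p),\qquad R_A(p)=\frac1{|A|}\int_A\frac{b(z)}{1+p\,b(z)}\,dz .$$
Since $b\to0$ uniformly, $R_A\to0$ uniformly on compact subsets of $\mathbb C$. Fix $R=\max(2,e^{1/c_0})$. By Rouché's theorem, for large $n$ the map $\Phi_A$ has an analytic inverse from the disc of radius $R$ into the disc of radius $2R$. Moreover,
$$u-\operatorname{logit}F_A(u)=-g_A-\log\{1+(1-p)R_A(p)\}+\log\{1-pR_A(p)\}.$$
So $F_A^{-1}-\operatorname{logit}+g_A$ extends analytically to the disc of radius $R$, where it is bounded by one for large $n$. Its $j$th Taylor coefficient is at most $R^{-j}$ in modulus. Truncation at degree $J$ gives the result. ■

The last lemma gives the identification argument of Theorem 2.1 a quantitative form for the logit link. It uses the fact that different levels of $g$ place the poles of the link at different points.

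**Lemma A.3** *There is a $C_0>1$, depending only on $L$, with the following property for large $n$. If $\eta\in\mathcal C_\omega$ and $|g_A-g_{A'}|\ge1/(4L)$, then all polynomials $P$ and $Q$ of degree at most $J$, where $J\ge1$, satisfy*
$$\max_{[0,1]}|P-P(0)|\le C_0^J\,\|P(m_A)-Q(m_{A'})\|_* .$$

**Proof of Lemma A.3:**

Constants in this proof depend only on $L$. Subtracting $P(0)$ from both polynomials, we may assume $P(0)=0$. Let $N$ be the sum of the absolute values of the coefficients of $P$ and $Q$, and put $\Delta=P(m_A)-Q(m_{A'})$.

In the variable $w=e^{-u}$, the function $F_A$ becomes
$$\varphi_A(w)=\frac1{|A|}\int_A\frac{e^{g(z)}}{e^{g(z)}+w}\,dz .$$
Put $\rho=e^{-L}/(32L)$ and $w_A=-e^{g_A}$. The open discs of radius $4\rho$ about $w_A$ and $w_{A'}$ are disjoint and do not meet $[0,\infty)$. For large $n$, the function $\varphi_A$ is analytic on the Riemann sphere outside the disc of radius $\rho/2$ about $w_A$. It vanishes at infinity and maps $[0,\infty]$ onto $[0,1]$.

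Let $\Omega$ be the sphere with the two closed discs of radius $\rho$ removed, and put $\Gamma=P\circ\varphi_A-Q\circ\varphi_{A'}$. For a suitable $C$, the number $\Lambda=C^JN$ bounds both $|\Gamma|$ on $\Omega$ and the Lipschitz constant of $\Delta(t)=\Gamma(e^{-\gamma_1(t)})$.

Let $M=\|\Delta\|_\infty$. On some interval of length $M/(2\Lambda)$, the function $\Delta$ has constant sign and modulus at least $M/2$. Hence $\|\Delta\|_*^2\ge cM^5/\Lambda^3$, that is,

$$M/\Lambda\le C\,(\|\Delta\|_*/\Lambda)^{2/5}. \tag{18}$$

The range of $e^{-\gamma_1}$ contains a segment $S\subset[e^{-L},e^L]$ of length $e^{-L}/L$, and $|\Gamma|\le M$ on $S$. The two-constants theorem (Ransford, 1995, Section 4.3) gives $|\Gamma(w)|\le\Lambda(M/\Lambda)^{\alpha(w)}$, where $\alpha(w)$ is the harmonic measure of $S$ in $\Omega\setminus S$. The discs and the segment range over a compact family of configurations. So $\alpha\ge\alpha_0(L)>0$ on the two circles of radius $2\rho$, and there
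$$|\Gamma|\le M_1:=\Lambda(M/\Lambda)^{\alpha_0}.$$

The function $Q\circ\varphi_{A'}$ is analytic inside the circle about $w_A$. The function $P\circ\varphi_A$ is analytic outside it and vanishes at infinity. Cauchy's formula therefore gives
$$P\{\varphi_A(w)\}=\frac1{2\pi i}\oint_{|\zeta-w_A|=2\rho}\frac{\Gamma(\zeta)}{w-\zeta}\,d\zeta,\qquad w\ge0 .$$
Thus $|P|\le CM_1$ on $[0,1]$. By the maximum principle, $|\Gamma|\le M_1$ on $[0,\infty]$, so also $|Q|\le CM_1$ on $[0,1]$.

A polynomial of degree $J$ that is bounded by one on $[0,1]$ has absolute coefficient sum at most $C^J$. With (18), we obtain
$$N\le C^JM_1\le C^JN\,(\|\Delta\|_*/N)^{2\alpha_0/5}.$$
Solving for $N$ gives $N\le C_0^J\|\Delta\|_*$. ■

**Proof of Theorem 4.1:**

Choose $c_0$ such that $c_0\log C_0<a-s/(2s+1)$.

There are $O(\log^{q-1}n)$ cubes $A$. By Chebyshev's inequality and the continuity of $\eta$ and $f_x$, with probability tending to one

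$$\tilde p_A=\mu\{\eta(x_0,z)\}+o(1),\qquad\frac{\lambda_A}{|A|}=\frac{v\{\eta(x_0,z)\}f_x(x_0,z)}{\mathcal I(x_0)}+o(1), \tag{19}$$

uniformly in $A$ and $z\in A$. We condition on reserved observations for which this holds.

*Step 1. Errors in $\widehat m_A$.*

Apply Lemma A.1 to each half of the sample, conditioning on the other half. For every fixed function $\psi(y,x)$ this gives

$$EP_n[\widehat\iota\,\psi]=\int E(\psi|x)\{1+O(n^{-a})\}\,dx,\qquad\operatorname{Var}P_n[\widehat\iota\,\psi]\le\frac Cn\int E(\psi^2|x)\,dx. \tag{20}$$

Consequently $E\widehat m_A=m_A+O(n^{-a})$ and $\operatorname{Var}\int\phi\,\widehat m_A\le C\|\phi\|_2^2/(n|A|)$. Taking $\phi=k1_{I(t)}$ and using $a<1/2$, we get $E\{\widehat m_A(t)-m_A(t)\}^2=O(n^{-a})$.

Truncation is active only when $|\widehat m_A-m_A|\ge c$. So for every twice continuously differentiable $\psi$ on $[\mu(-3L),\mu(3L)]$,

$$\big|\psi(\check m_A)-\psi(m_A)-\psi'(m_A)(\widehat m_A-m_A)\big|\le C\|\psi\|_{C^2}(\widehat m_A-m_A)^2. \tag{21}$$

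Since $\|\cdot\|_*\le\|\cdot\|_1$, these bounds give

$$E\|\psi(\check m_A)-\psi(m_A)\|_*\le C\|\psi\|_{C^2}\,n^{-a}. \tag{22}$$

*Step 2. Errors in the polynomials.*

Sum (22) over all cubes and over $\psi\in\{\operatorname{logit},\,p,\,\ldots,\,p^J\}$. This shows that replacing $\check m_A$ by $m_A$ changes the square root of the least squares criterion by $O_p(n^{-a}\log^Cn)$, uniformly over the admissible polynomials.

We have $F_A^{-1}(m_A)=\gamma_1$ for every $A$. After the replacement, the square root of the criterion at the polynomials $P_A$ of Lemma A.2 is therefore $O(n^{-1}\log^Cn)$. Since the $\widehat P_A$ minimize the original criterion, the differences $D_A=\widehat P_A-P_A$ satisfy
$$\max_{A,A'}\|D_A(m_A)-D_{A'}(m_{A'})\|_*=O_p(n^{-a}\log^Cn).$$

For large $n$, every cube $A$ has a partner $A'$ with $|g_A-g_{A'}|\ge1/(4L)$. Lemma A.3 and the choice of $c_0$ now give
$$\max_A\max_{[0,1]}|D_A-D_A(0)|=O_p(C_0^J\,n^{-a}\log^Cn)=o_p(r_n).$$
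Hence $\widehat\gamma_A=F_A^{-1}(\check m_A)+D_A(0)+o_p(r_n)$, uniformly in $A$ and $t$. The constants $D_A(0)$ disappear on integration against $K_h-1$.

*Step 3. The linear term.*

Apply (21) with $\psi=F_A^{-1}$, whose $C^2$ norm is bounded. This gives
$$\check\gamma_1(x_0)=\int K_h\gamma_1+(P_n-E)\big[\widehat\iota\,W\,(Y-\tilde p)\big]+o_p(r_n).$$
Here, for $z\in A$, we write $\tilde p=\tilde p_A$, and $W(x)$ is $\lambda_A/|A|$ times the bin average of $(K_h-1)/F_A'(\gamma_1)$.

In the logistic model $v=\mu'$. Thus $F_A'\{\gamma_1(t)\}=v\{\eta(t,z)\}+o(1)$ for $z\in A$. By (19) and $kh\to\infty$,

$$\Big\|\frac W{f_x}-\frac{K_h}{\mathcal I(x_0)}\Big\|_2=o(h^{-1/2}),\qquad\big\|W\{\mu(\eta)-\tilde p\}\big\|_2=o(h^{-1/2}). \tag{23}$$

Split $Y-\tilde p=l_\eta+\{\mu(\eta)-\tilde p\}$. By (20) and (23), the second part contributes $o_p\{(nh)^{-1/2}\}$.

For the first part, consider $P_n[\{\widehat\iota\,W-K_h/\mathcal I(x_0)\}\,l_\eta]$. Within each half of the sample, its terms are independent and centered given the other half. By (23) and the first two claims of Lemma A.1, their second moment is $o(1/h)$. Therefore
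$$\check\gamma_1(x_0)=\int K_h\gamma_1+P_n[K_hl_\eta]/\mathcal I(x_0)+o_p(r_n).$$
Including the reserved observations changes the average by $o_p(r_n)$, and we arrive at (2). ■

## References

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā 8*, 1–14.

Bickel, P. J. and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā, Series A 50*, 381–393.

Birgé, L. and P. Massart (1995). Estimation of integral functionals of a density. *Annals of Statistics 23*, 11–29.

Bonhomme, S., K. Jochmans, and M. Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Bonhomme, S., K. Jochmans, and M. Weidner (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.

Chesher, A. (1991). The effect of measurement error. *Biometrika 78*, 451–462.

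Hastie, T. J. and R. J. Tibshirani (1990). *Generalized Additive Models*. London: Chapman and Hall.

Horowitz, J., J. Klemelä, and E. Mammen (2006). Optimal estimation in additive regression models. *Bernoulli 12*, 271–298.

Horowitz, J. L. and E. Mammen (2004). Nonparametric estimation of an additive model with a link function. *Annals of Statistics 32*, 2412–2443.

Ingster, Yu. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer.

Jin, J., L. Mackey, and V. Syrgkanis (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Kauermann, G. and J. D. Opsomer (2000). Local likelihood estimation in generalized additive models. Sonderforschungsbereich 386, Paper 190, Universität München.

Linton, O. (2000). Efficient estimation of generalized additive nonparametric regression models. *Econometric Theory 16*, 502–523.

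Liu, R., L. Yang, and W. K. Härdle (2013). Oracally efficient two-step estimation of generalized additive model. *Journal of the American Statistical Association 108*, 619–631.

Mackey, L., V. Syrgkanis, and I. Zadik (2018). Orthogonal machine learning: power and limitations. In *Proceedings of the 35th International Conference on Machine Learning*.

Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift 44*, 612–618.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge: Cambridge University Press.

Robins, J., L. Li, E. Tchetgen Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, pp. 335–421. Institute of Mathematical Statistics.

Stone, C. J. (1986). The dimensionality reduction principle for generalized additive models. *Annals of Statistics 14*, 590–606.

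van de Geer, S. and A. Muro (2014). The additive model with different smoothness for the components. arXiv:1405.6584.

Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

Waterman, R. P. and B. G. Lindsay (1996). Projected score methods for approximating conditional scores. *Biometrika 83*, 1–13.

Yu, K., B. U. Park, and E. Mammen (2008). Smooth backfitting in generalized additive models. *Annals of Statistics 36*, 228–260.

Zeger, S. L., K.-Y. Liang, and P. S. Albert (1988). Models for longitudinal data: a generalized estimating equation approach. *Biometrics 44*, 1049–1060.
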